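# Phantom Approximations in $L^1$ for Nonatomic Measures: A Short Proof

Claude

*Autonomous unpublished manuscript*

Let $u_1,\ldots,u_n$ be linearly independent in $L^1$ of a nonatomic $\sigma$-finite measure. Pinkus and Wulbert proved that optimality along each $u_i$ always implies optimality in their span if and only if the $u_i$ have essentially disjoint supports. They also proved a version for continuous functions on a compact region in $\mathbb R^d$ with a finite nonatomic measure of full support. We give one short proof of both results. The counterexample is found by minimizing a convex function of $n$ variables, and it is automatically continuous in the continuous setting. Neither Liapunov's convexity theorem nor an approximation argument is needed. The method also handles linearly dependent directions.

## 1. INTRODUCTION

Let $u_1,\ldots,u_m$ span a subspace $U$ of a real normed space. One may try to approximate a given $f$ from $U$ by minimizing the error along $u_1$, then along $u_2$, and so on cyclically. This search can come to rest at any point which no step in a single direction improves. If such a point is not a best approximant, Pinkus and Wulbert [7] call it a phantom approximation. They showed that smooth spaces have none. As they recount, Usow [9] had proposed the method for the $L^1$-norm, and Marti [5] noticed that it can fail there.

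The principal theorem of [7] says exactly when this happens for a nonatomic $\sigma$-finite measure and linearly independent $u_i$: phantom approximations exist if and only if two of the $u_i$ are simultaneously nonzero on a set of positive measure. Existence is Theorem 5.2 of [7] for integrable functions, and Theorem 5.3 for continuous functions on a compact region in $\mathbb R^d$. The converse is Proposition 5.1. We reprove all three statements. We do not consider the results of [7] on the uniform norm or on discrete measures.

The only earlier proof known to us is the original one, which has three stages. Liapunov's theorem first yields a measurable example. This example is then altered, one direction at a time, until a system of inequalities becomes strict. Finally, regularity of the measure and Urysohn's lemma are used to replace it by a continuous function, with estimates showing that the inequalities survive.

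We keep the starting idea of [7], which is to let $f$ vanish on a small set $C$ inside the overlap and to prescribe the functional $\ell(u)=\int u\operatorname{sgn}f$ on $U$. The three stages are replaced by one minimization. Fubini's theorem provides a function $g$ which differs almost everywhere from each element of $U$. If $v\in U$ minimizes $\int_{B\setminus C}|g-v|+\ell(v)$, where $B$ is the underlying set, then the vanishing of the derivative says exactly that $g-v$ has the required signs off $C$.

This construction has precedents in work on Liapunov's theorem. The closest is that of Mazzola and Nguyen [6]. For Lebesgue measure on a compact set, they show by a category argument that such functions $g$ are residual among the continuous functions. They then derive a form of Liapunov's theorem from a constrained optimization problem. Our minimization is the finite-dimensional dual of a problem of that kind, as in the Neyman–Pearson lemma. The dimension count in Lemma 3.2 also occurs in [6], and Bianchini [1] tests linear dependence on tuples of points by means of a product measure. Wulbert [10] proved, for $\sigma$-finite nonatomic Baire measures, that a finite-dimensional subspace of $L^1$ is annihilated by the sign of a continuous function which is nonzero almost everywhere; see also Kellerer [2, 3]. None of these results is used below.

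Section 2 contains the definitions and the easy implication. The main theorem is proved in Section 3. Section 4 is a supplement on linearly dependent directions, which [7] does not treat in $L^1$.

## 2. STATIONARY POINTS

Throughout, $X$ is one of the following real spaces, with norm $\|f\|_1=\int_B|f|\,d\nu$.

**(L)** $X=L^1(B,\nu)$, where $\nu$ is a positive, nonatomic, $\sigma$-finite measure on a set $B$.

**(C)** $X$ is the space of continuous functions on a compact set $B\subset\mathbb R^d$, and $\nu$ is a positive, nonatomic, finite Borel measure with support $B$.

In case (C), [7] also assumes that $B$ is the closure of its interior. We do not need this.

In both cases, every set of positive measure has subsets of arbitrarily small positive measure: pass to a subset of finite positive measure, then split repeatedly and keep the smaller part.

Let $U$ be an $n$-dimensional subspace of $X$. In case (L) we fix real-valued representatives of a basis, so that the elements of $U$ are functions. We write $Z(f)$ for the zero set of $f$, and put $\operatorname{sgn}0=0$.

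DEFINITION. Let $u_1,\ldots,u_m$ span $U$. An element $u^*\in U$ is a *stationary point* for $f\in X$ if $t=0$ minimizes $\|f-u^*-tu_i\|_1$ for each $i$. A stationary point which does not minimize $\|f-u\|_1$ over $u\in U$ is a *phantom approximation* to $f$ from $\{u_1,\ldots,u_m\}$.

Replacing $f$ by $f-u^*$, we need only consider $u^*=0$. We use the following classical criterion (see Kripke and Rivlin [4]). For $f,u\in X$, dominated convergence gives

$$\lim_{t\downarrow0}\frac{\|f-tu\|_1-\|f\|_1}{t}=\int_{Z(f)}|u|\,d\nu-\int_Bu\operatorname{sgn}f\,d\nu .$$

Applying this to $\pm u$, we see that $t=0$ minimizes the convex function $t\mapsto\|f-tu\|_1$ if and only if

$$\left|\int_Bu\operatorname{sgn}f\,d\nu\right|\leqslant\int_{Z(f)}|u|\,d\nu. \tag{1}$$

So $0$ is a stationary point for $f$ exactly when (1) holds for each $u_i$, and a best approximant exactly when (1) holds for all $u\in U$.

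PROPOSITION 2.1. *Let $u_1,\ldots,u_m$ span $U$. Suppose that every $u\in U$ has a representation*

$$u=\sum_{i=1}^m a_iu_i\qquad\text{with}\qquad |u|=\sum_{i=1}^m|a_iu_i|\quad\text{a.e.} \tag{2}$$

*Then no $f\in X$ has a phantom approximation from $\{u_1,\ldots,u_m\}$. In particular, this is so if $u_ku_l=0$ a.e. whenever $k\ne l$.*

*Proof.* Multiply inequality (1) for $u_i$ by $|a_i|$ and sum over $i$. By (2) and the triangle inequality, this gives (1) for $u$. ∎

## 3. OVERLAPPING SUPPORTS

THEOREM 3.1 (Pinkus and Wulbert). *Let $X$ be as in* (L) *or* (C), *and let $u_1,\ldots,u_n$ be a basis of $U$. Suppose that $u_ku_l\ne0$ on a set of positive measure for some $k\neq l$. Then $0$ is a phantom approximation to some $f\in X$ from $\{u_1,\ldots,u_n\}$.*

In case (C), nonempty relatively open sets have positive measure. The hypothesis then holds as soon as $u_k(x)u_l(x)\neq0$ at one point, which is how it is stated in [7].

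We need two lemmas. The first makes a convex function differentiable, and the second minimizes that function.

LEMMA 3.2. *There is a $g\in X$ such that $\nu(Z(g-u))=0$ for every $u\in U$.*

*Proof.* Take an integrable function $w>0$ and a bounded measurable map $\tau:B\to\mathbb R^d$ whose level sets are null. In case (C), let $w=1$ and $\tau(x)=x$.

In case (L), $w$ exists by $\sigma$-finiteness, and a standard construction gives $\tau$ with $d=1$. For each $r\in\mathbb N$, a maximal disjoint family of sets with measures in $(0,1/r)$ is countable and covers almost all of $B$. List the members of all these families as $E_1,E_2,\ldots$, and put $\tau=\sum_j3^{-j}\chi_{E_j}$. The value $\tau(x)$ determines which $E_j$ contain $x$, so each level set has measure less than $1/r$ for every $r$.

Let $P$ be the space of polynomials of degree at most $n$ on $\mathbb R^d$, with Lebesgue measure on the coefficients. For $p\in P$, put $g_p=w\cdot(p\circ\tau)\in X$. Call a pair $(p,\mathbf x)\in P\times B^{n+1}$ *bad* if some $u\in U$ agrees with $g_p$ at all the coordinates $x_0,\ldots,x_n$ of $\mathbf x$. This is a measurable condition, since it says that appending the column $(g_p(x_j))_j$ to the matrix $(u_i(x_j))_{j,i}$ does not raise its rank.

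For almost every $\mathbf x$ the points $\tau(x_j)$ are distinct, because the level sets of $\tau$ are null. For such $\mathbf x$, polynomial interpolation shows that the linear map $p\mapsto(g_p(x_j))_j$ is onto $\mathbb R^{n+1}$. Since $\dim U=n$, the $p$ for which $(p,\mathbf x)$ is bad form a proper subspace of $P$, and hence a null set.

By Fubini's theorem there is a $p$ such that $(p,\mathbf x)$ is bad only for a null set of $\mathbf x$. This null set contains $Z(g_p-u)^{n+1}$ for every $u\in U$. Thus $g=g_p$ has the required property. ∎

LEMMA 3.3. *Let $u_1,\ldots,u_n$ be a basis of $U$. There is a $\delta>0$ with the following property. Let $C\subseteq B$ satisfy $0<\nu(C)<\delta$, and let $C$ be closed in case* (C). *Let $\ell$ be a linear functional on $U$ with $|\ell(u_i)|\leqslant\int_C|u_i|\,d\nu$ for each $i$. Then there is an $f\in X$ such that $Z(f)=C$ up to a null set, and*

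$$\int_Bu\operatorname{sgn}f\,d\nu=\ell(u),\qquad u\in U.$$

*Proof.* By linear independence, there is a $c>0$ such that $\|\sum a_iu_i\|_1\geqslant3c\sum|a_i|$ for all real $a_i$. Choose $\delta$ so that $\nu(C)<\delta$ implies $\int_C|u_i|\,d\nu\leqslant c$ for each $i$. With $g$ from Lemma 3.2, put

$$\Phi(u)=\int_{B\setminus C}|g-u|\,d\nu+\ell(u),\qquad u\in U.$$

For $u=\sum a_iu_i$ we have

$$\Phi(u)\geqslant\|u\|_1-\int_C|u|\,d\nu-|\ell(u)|-\|g\|_1\geqslant c\sum|a_i|-\|g\|_1 .$$

Hence the continuous function $\Phi$ attains its minimum at some $v\in U$. Since $g-v\ne0$ a.e., dominated convergence lets us differentiate under the integral sign, and

$$0=\frac{d}{dt}\Phi(v+tu)\Big|_{t=0}=\ell(u)-\int_{B\setminus C}u\operatorname{sgn}(g-v)\,d\nu,\qquad u\in U.$$

Take $f=\varphi\cdot(g-v)$, where $\varphi=\chi_{B\setminus C}$ in case (L) and $\varphi(x)=\operatorname{dist}(x,C)$ in case (C). Then $f$ belongs to $X$, vanishes on $C$, and has the sign of $g-v$ off $C$. ∎

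*Proof of Theorem 3.1.* After renumbering, and replacing $u_2$ by $-u_2$ if necessary, the set $\{u_1u_2<0\}$ has positive measure. Choose a subset $C$ of it with $0<\nu(C)<\delta$. In case (C), take for $C$ the intersection of $B$ with a small closed ball centered at a point of this set.

Define $\ell$ on the basis by $\ell(u_i)=\int_C|u_i|\,d\nu$, and let $f$ be given by Lemma 3.3. Then (1) holds with equality for each $u_i$, so $0$ is a stationary point for $f$. But $u_1$ and $u_2$ have opposite signs on $C$, and so

$$\int_B(u_1+u_2)\operatorname{sgn}f\,d\nu=\int_C\bigl(|u_1|+|u_2|\bigr)\,d\nu>\int_C|u_1+u_2|\,d\nu=\int_{Z(f)}|u_1+u_2|\,d\nu .$$

Thus (1) fails for $u_1+u_2$, and $0$ is not a best approximant. ∎

*Remark.* In case (C) the example has the form $f=\varphi\cdot(p-v)$, where $p$ is a polynomial of degree at most $n$ and $v\in U$. We may equally take for $\varphi$ a nonnegative $C^\infty$ function vanishing exactly on the chosen ball. Hence, if the $u_i$ are restrictions of $C^r$ functions on $\mathbb R^d$, $1\leqslant r\leqslant\infty$, then $f$ can be chosen to be such a restriction too.

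## 4. LINEARLY DEPENDENT DIRECTIONS

Representations of the form (2) are the conformal sums familiar from Rockafellar's work [8] on subspaces of $\mathbb R^N$. Lemma 3.3 also gives the converse of Proposition 2.1 for any finite spanning set.

THEOREM 4.1. *Let $X$ be as in* (L) *or* (C), *and let $u_1,\ldots,u_m$ be nonzero elements spanning $U$. No $f\in X$ has a phantom approximation from $\{u_1,\ldots,u_m\}$ if and only if every $u\in U$ has a representation* (2).

*Proof.* Sufficiency is Proposition 2.1. Suppose that there are no phantom approximations. Take $\delta$ from Lemma 3.3 for a basis selected from the $u_i$. Partition $B$ into finitely many cells according to the value of $(\operatorname{sgn}u_1,\ldots,\operatorname{sgn}u_m)$. Choose a set $C$ with $\nu(C)<\delta$ which meets each non-null cell in positive measure. In case (C) we may take $C$ closed, since finite Borel measures on $\mathbb R^d$ are inner regular.

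The numbers $c_i=\int_C|u_i|\,d\nu$ are positive, so

$$N(u)=\min\Big\{\sum c_i|a_i| : u=\sum a_iu_i\Big\}$$

defines a norm on $U$ with $N(u_i)\leqslant c_i$. Fix $u\in U$ and coefficients $a_i$ attaining this minimum. By the Hahn–Banach theorem there is a linear functional $\ell$ on $U$ with $|\ell|\leqslant N$ and $\ell(u)=N(u)$.

For the function $f$ of Lemma 3.3, inequality (1) holds for all of $u_1,\ldots,u_m$. By assumption it therefore holds for $u$, which gives

$$\int_C\sum|a_iu_i|\,d\nu=\ell(u)\leqslant\int_C\Big|\sum a_iu_i\Big|\,d\nu .$$

Hence, for almost every $x\in C$, no two of the numbers $a_iu_i(x)$ have opposite signs. This property depends only on the cell containing $x$. By the choice of $C$ it holds almost everywhere on $B$, which is (2). ∎
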